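# A Sharp Spreading-Speed Threshold for Strong Game-Theoretic Social Distancing to Let a Weaker, Faster-Healing Virus Win on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two competing SIS viruses on a common undirected contact network. Each community adjusts its social distancing by replicator dynamics, using prevalence reports received through an information network. Suppose that the reproduction numbers satisfy $R_1>R_2>1$ and that virus 2 has the shorter infectious period. Let $v_k$ be the speed of an epidemic front of virus $k$ along an infinite chain. If $v_1>v_2$, then virus 2 dies out exponentially on every connected undirected contact network, for every information network and every interior initial state. Suppose instead that $v_2>v_1$, that full distancing can control virus 1, and that distancing is cheap enough. Then there are networks on which the autonomous game eradicates virus 1 and keeps virus 2 endemic, for an open set of initial states in which virus 1 is rare. We also obtain the sharp threshold under any lower bound on the spectrum of the contact matrix. For positive semidefinite contact matrices, the assumption on the infectious periods is not needed.

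**Relevance to Life Sciences.** Competing variants are usually ranked by reproduction number or by initial growth rate. When distancing varies in space and time, a variant that is inferior in both respects can keep the other out. Under the assumptions above, we find how much faster a variant must be for this to be possible.

**Mathematical Content.** Exclusion is proved with a Lyapunov function that does not depend on the network or on behavior. Sharpness is proved by reducing the replicator equations to a planar system and controlling the error with comparison arguments for lattice equations.

## 1. Introduction

The competitive exclusion principle says that, of two viruses sharing a host population, the one with the larger reproduction number eliminates the other [3]. It also holds for SIS viruses with homogeneous rates on a common static network [13, 17].

Catalano, Paarporn and Gracy [4] coupled the well-mixed bivirus model to replicator equations for social distancing. Their system is not monotone. Even so, when infected individuals distance, its coexistence equilibria require equal reproduction numbers. In their simulations with oscillating behavior, the larger reproduction number still prevails. They close by proposing a model with a contact network and a separate network for opinions. We ask when the principle survives in that model.

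It is known that environmental feedback and periodic forcing can defeat reproduction number maximization [11, 12]. Feedback on healing rates can produce coexistence [8]. Spreading speed affects the transient race between two strains in a metapopulation [15]. It also governs persistence and competition in a habitat that is moved from outside [2, 16]. To our knowledge, no earlier work gives a sharp exclusion threshold over all undirected networks, or shows that such a threshold is attained by behavior that the epidemic itself generates.

### Paper Contributions

Throughout, $R_1>R_2>1$, and the contact matrix is symmetric and irreducible, with spectral radius one and all eigenvalues at least $\alpha\in[-1,1)$. The choice $\alpha=-1$ admits every connected undirected network. The healing rates are $\delta_k$, the distancing factor is $q$, and the speeds $v_k$, which depend on $\alpha$, are defined in (2.3).

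i) If $\delta_1<\delta_2$ and $v_1>v_2$, then virus 2 dies out exponentially (Theorem 3.1). The underlying estimate holds for arbitrary behavior of susceptible individuals and for time-varying networks (Proposition 3.3).

ii) If $v_2>v_1$, $qR_1<1$ and the cost of distancing is small, then on suitable networks a rare virus 1 dies out while virus 2 persists (Theorem 4.1). The payoff parameters are constant and are the same in all communities.

iii) Consequently, suppose that $qR_1<1$, that $v_1\ne v_2$, and that $\delta_1<\delta_2$ or $\alpha\ge0$. Then virus 2 is excluded for all networks and payoffs if and only if $v_1>v_2$ (Corollary 5.3).

### Paper Outline

Section 2 sets up the model. Sections 3 and 4 prove the two sides of the threshold. Section 5 removes the ordering of healing rates for positive semidefinite networks and states the resulting criterion. Section 6 gives an example, and Section 7 concludes.

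### Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and the imaginary unit is $\mathrm i$. Inequalities between vectors or matrices are entrywise. As in [4], $q_z=1-(1-q)z$.

## 2. Model

There are $n$ communities. In community $i$, a fraction $y_{k,i}$ carries virus $k\in[2]$, and $s_i=1-y_{1,i}-y_{2,i}$ is susceptible. The fractions that distance among the susceptible and among the carriers of virus $k$ are $z_{S,i}$ and $z_{k,i}$. With a contact matrix $A$ and an information matrix $W$, the dynamics are

$$
\begin{aligned}
\dot y_{k,i}&=\beta_k\,s_i\,q_{z_{S,i}}\sum_jA_{ij}\,q_{z_{k,j}}\,y_{k,j}-\delta_ky_{k,i},\\
\dot z_{S,i}&=z_{S,i}(1-z_{S,i})\Big(2\sum_jW_{ij}(r_1y_{1,j}+r_2y_{2,j})-c_{\mathcal D}\Big),\\
\dot z_{k,i}&=z_{k,i}(1-z_{k,i})(c_k-c_{\mathcal D}).
\end{aligned}\tag{2.1}
$$

Here $r_k$ is the perceived risk of virus $k$, $c_{\mathcal D}$ is the cost of distancing, and $c_k$ is the cost of exposing others. For $n=1$ and $A=W=1$, this is the model of [4].

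Let $\Gamma$ be the set of states in which all $y_{k,i}$, $s_i$, $z_{S,i}$, $z_{k,i}$ lie in $[0,1]$. Inspection of the boundary shows that $\Gamma$ and its interior are positively invariant.

Fix $\alpha\in[-1,1)$. Let $\mathcal A_\alpha$ be the set of symmetric, nonnegative, irreducible matrices, of any size, with $\rho(A)=1$ and all eigenvalues at least $\alpha$. The normalization $\rho(A)=1$ only rescales the $\beta_k$.

**Assumption 1.** We have $\beta_k,\delta_k,r_k>0$, $q\in(0,1)$ and $0<c_{\mathcal D}<\min(c_1,c_2)$.

**Assumption 2.** We have $A\in\mathcal A_\alpha$, and $W$ is nonnegative with unit row sums.

Assumption 1 is the pro-social case of [4]. It gives $z_{k,i}\to1$ along interior solutions, so we define

$$
b_k=q\beta_k,\qquad R_k=b_k/\delta_k .
$$

Thus $R_k$ is the reproduction number when only the infected distance, and $qR_k$ is its value when everyone does.

**Assumption 3.** We have $R_1>R_2>1$.

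### 2.1. Spreading speeds

Put

$$
h=\frac{1+\alpha}2,\qquad g=\frac{1-\alpha}2,\qquad J(\kappa)=h+g\cosh\kappa .\tag{2.2}
$$

For $b>\delta>0$, define

$$
V(b,\delta)=\min_{\kappa>0}\frac{bJ(\kappa)-\delta}{\kappa},\qquad v_k=V(b_k,\delta_k).\tag{2.3}
$$

The function $V$ is positive, continuous, strictly increasing in $b$ and strictly decreasing in $\delta$. It is the speed of an SIS front on the chain

$$
\dot u_j=b(1-u_j)(Bu)_j-\delta u_j,\qquad (Bu)_j=hu_j+\tfrac g2(u_{j-1}+u_{j+1}),\qquad j\in\mathbb Z.\tag{2.4}
$$

We use the following case of the classical spreading theorem for monotone systems of KPP type; see [18, Section 6] and [10].

**Lemma 2.1.** *Let $b>\delta$, and let $u$ solve (2.4) with $0\le u(0)\le1-\delta/b$ and $u(0)\ne0$. For every $0<v<V(b,\delta)$, we have $\min_{|j|\le vt}u_j(t)\to1-\delta/b$ as $t\to\infty$.*

## 3. Exclusion when virus 1 spreads faster

Our first main result shows that the chain (2.4) controls every network in $\mathcal A_\alpha$.

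**Theorem 3.1.** *Consider system (2.1) under Assumptions 1–3. Suppose that $\delta_1<\delta_2$ and $v_1>v_2$. Then, along every solution starting in $\operatorname{int}\Gamma$, $y_2$ tends to zero exponentially and $y_1$ does not tend to zero.*

The proof rests on a scalar inequality.

**Lemma 3.2.** *Let $0<b_1<b_2$, $\theta\in(0,1)$ and $\kappa_1>0$ satisfy $b_2\sinh(\theta\kappa_1)=b_1\sinh\kappa_1$. Put*

$$
f(x)=b_2e^{\theta x}-\theta b_1e^x,\qquad F(x)=\tfrac12\big(f(x)+f(-x)\big),\qquad E=F(\kappa_1)-F(0).
$$

*Then $F(0)>0$, $E\ge0$, and for all real $x$,*

$$
\tfrac12\big(f(x)_++f(-x)_+\big)\le F(\kappa_1)-E\cos^2\frac{\pi x}{2\kappa_1}.\tag{3.1}
$$

*Proof:* Clearly $F(0)=b_2-\theta b_1>0$. The hypothesis says that $F'(\kappa_1)=0$. Hence the entire function

$$
P(\sigma)=F(\kappa_1)-F(\kappa_1\sqrt\sigma)=\sum_{m\ge0}e_m\sigma^m
$$

satisfies $P(1)=P'(1)=0$. Its coefficients are $e_0=E$ and

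$$
e_m=(\theta b_1-\theta^{2m}b_2)\,\frac{\kappa_1^{2m}}{(2m)!},\qquad m\ge1 .
$$

For $m\ge1$ these are first nonpositive and afterwards positive. Their partial sums, starting from $e_0$, therefore first decrease and then increase to $P(1)=0$. So the partial sums are first nonnegative and afterwards negative.

These partial sums are the coefficients of the entire function $P(\sigma)/(1-\sigma)$, which also vanishes at $1$. Summing once more gives a sequence that first increases from zero and then decreases to zero. Thus all coefficients of $P(\sigma)/(1-\sigma)^2$ are nonnegative. It follows that $E\ge0$ and that $P(\sigma)\ge E(1-\sigma)^2$ for $\sigma\ge0$.

Next, $|\cos(\pi u/2)|\le|1-u^2|$ for all real $u$. For $|u|\le3$ this follows from the product $\cos(\pi u/2)=\prod_{m\ge0}\big(1-u^2/(2m+1)^2\big)$, and for $|u|>3$ it is trivial. Taking $u=x/\kappa_1$ shows that $F(x)$ is at most the right side of (3.1).

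Both sides of (3.1) are even, so let $x\ge0$. Since $b_2>b_1$, the function $f$ is positive and increasing on $(-\infty,0]$. If $f(x)\ge0$, the left side of (3.1) equals $F(x)$, and we are done. Otherwise it equals $f(-x)/2\le F(0)$, while the right side is at least $F(\kappa_1)-E=F(0)$. $\square$

The next proposition uses a network version of the classical ratio argument for exclusion [3]. Its geometric interpolation goes back to Kingman [9]. Bounding a pair sum by means of a positive definite function, here a cosine, is the idea behind Delsarte's bounds [6].

**Proposition 3.3.** *Let $b_k>\delta_k>0$, $b_1<b_2$ and $V(b_1,\delta_1)>V(b_2,\delta_2)$. For $t\ge t_0$, let $A(t)$ be symmetric with spectrum in $[\alpha,1]$, and let $0\le M(t)\le A(t)$. Suppose that $y_1,y_2:[t_0,\infty)\to(0,1]^n$ are $C^1$ and satisfy*

$$
\dot y_1\ge b_1My_1-\delta_1y_1,\qquad \dot y_2\le b_2My_2-\delta_2y_2 .\tag{3.2}
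$$

*Then $|y_2(t)|=O(e^{-\lambda t})$, where $\lambda>0$ depends only on $\alpha$, the $b_k$ and the $\delta_k$.*

*Proof:* Fix $\bar v$ strictly between the two speeds. Define $\kappa_k>0$ by $b_kg\sinh\kappa_k=\bar v$. Then $\kappa_k$ minimizes $b_kJ(\kappa)-\bar v\kappa$; call the minimum $\psi_k$. By (2.3),

$$
\psi_1>\delta_1,\qquad\psi_2<\delta_2 .
$$

Since $b_1<b_2$, the ratio $\theta=\kappa_2/\kappa_1$ lies in $(0,1)$, and Lemma 3.2 applies.

Define $\xi_i>0$ and $x_i\in\mathbb R$ by

$$
y_{1,i}=\xi_ie^{x_i},\qquad y_{2,i}=\xi_ie^{\theta x_i},
$$

so that $\xi_i^{1-\theta}=y_{2,i}/y_{1,i}^\theta$. By (3.2),

$$
(1-\theta)\frac{\dot\xi_i}{\xi_i}\le\sum_jM_{ij}\frac{\xi_j}{\xi_i}f(x_j-x_i)-\delta_2+\theta\delta_1 .
$$

Multiply by $\xi_i^2$, sum over $i$, and use $0\le M\le A$. This gives

$$
\frac{1-\theta}2\frac{d}{dt}|\xi|^2\le\Sigma-(\delta_2-\theta\delta_1)|\xi|^2,\qquad \Sigma=\sum_{i,j}A_{ij}\xi_i\xi_jf(x_j-x_i)_+ .
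$$

Because $A$ is symmetric, $f(\cdot)_+$ may be replaced in $\Sigma$ by its even part. Put $\chi_j=\xi_je^{\mathrm i\pi x_j/\kappa_1}$. Then (3.1) yields

$$
\Sigma\le\Big(F(\kappa_1)-\frac E2\Big)\xi^\top A\xi-\frac E2\,\chi^*A\chi .
$$

The first coefficient is positive, $\xi^\top A\xi\le|\xi|^2$, and $\chi^*A\chi\ge\alpha|\xi|^2$. Therefore

$$
\frac{\Sigma}{|\xi|^2}\le hF(0)+gF(\kappa_1)=b_2J(\kappa_2)-\theta b_1J(\kappa_1)=\psi_2-\theta\psi_1,
$$

where the last step uses $\kappa_2=\theta\kappa_1$. Hence

$$
\frac d{dt}\log|\xi|^{1-\theta}\le-\lambda,\qquad\lambda=(\delta_2-\psi_2)+\theta(\psi_1-\delta_1)>0 .
$$

Finally, $y_{2,i}=\xi_i^{1-\theta}y_{1,i}^\theta\le|\xi|^{1-\theta}$. $\square$

*Proof of Theorem 3.1:* We have $V(\max(b_1,b_2),\delta_2)<v_1$. This is the hypothesis if $b_2\ge b_1$, and it follows from $\delta_1<\delta_2$ otherwise. By continuity, there are $\tilde b_1\in(\delta_1,b_1)$ and $\tilde b_2>\max(b_1,b_2)$ with $V(\tilde b_1,\delta_1)>V(\tilde b_2,\delta_2)$.

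Let $D(t)=\operatorname{diag}(s_iq_{z_{S,i}})$ and $M=DA$. Since $\beta_kq_{z_{k,j}}\to b_k$, the inequalities (3.2) hold for large $t$ with $\tilde b_k$ in place of $b_k$. Proposition 3.3 gives the decay of $y_2$.

Suppose that $y_1\to0$ as well. Then $z_S\to0$ by (2.1), and so $D\to I$. Let $\varphi$ be the Perron vector of $A$. Since $b_1>\delta_1$, the positive quantity $\varphi^\top y_1$ is eventually increasing, a contradiction. $\square$

**Remark 3.4 (Scope).** The decay of $y_2$ does not use the equation for $z_S$. It therefore also holds with the coordination term studied in [4], with any other rule for susceptible behavior, and in the presence of further competing viruses.

## 4. Reversal when virus 2 spreads faster

At an equilibrium with only virus 2 present and with $z_{k,i}=1$, we have $\rho(DA)=1/R_2$. A small amount of virus 1 then grows at rate $\delta_1(R_1/R_2-1)>0$. So no such equilibrium can keep virus 1 out. Our second main result shows that a moving state can.

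**Theorem 4.1.** *Fix $\alpha\in[-1,1)$, $q\in(0,1)$ and positive $\beta_k,\delta_k,r_k,c_k$ satisfying Assumption 3. Suppose that $v_2>v_1$ and $qR_1<1$. For every sufficiently small $c_{\mathcal D}>0$, there are matrices $A,W$ satisfying Assumption 2 and a nonempty open set $U\subset\operatorname{int}\Gamma$ such that every solution of (2.1) starting in $U$ satisfies*

$$
y_1(t)\to0\ \text{exponentially},\qquad \inf_{t\ge0}\sum_iy_{2,i}(t)>0 .
$$

The network consists of two weakly linked rings. On each ring, communities distance everywhere except in one arc, which we call the window. The information network moves both windows at a speed between $v_1$ and $v_2$, so that only virus 2 keeps up. Having two windows of different widths lets the game regulate both their size and their speed.

The moving habitat is an idea from [2, 16]. Driving a localized state with an asymmetric kernel is borrowed from neural field theory [1, 19]. The rest of this section is the proof.

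### 4.1. The networks and the initial states

Fix $v_1<v_-<\bar v<v_+<v_2$. Since $v_->v_1$, there is $\kappa_0>0$ with $b_1J(\kappa_0)-v_-\kappa_0<\delta_1$. Since $qb_1<\delta_1$, there is $\sigma>0$ with $qb_1J(\sigma)+v_+\sigma<\delta_1$. By convexity of $J$, there is $\mu>0$ such that

$$
b_1J(\kappa_0)-v\kappa_0\le\delta_1-2\mu,\qquad qb_1J(\kappa)-v\kappa\le\delta_1-2\mu\tag{4.1}
$$

for all $v\in[v_-,v_+]$ and $\kappa\in[-\sigma,\kappa_0]$.

Choose a small $\ell_0\in(0,\pi/2)$ and a smooth $2\pi$-periodic function $\Phi$ such that $-\Phi'$ takes values in $[-\sigma,\kappa_0]$ and equals $\kappa_0$ on $[-\ell_0,\ell_0]$. Put

$$
y^*=1-\frac1{R_2},\qquad\ell=\frac{\pi c_{\mathcal D}}{3r_2y^*},\qquad\ell_1^*=2\ell,\qquad\ell_2^*=\ell .
$$

The cost is "sufficiently small" when $3\ell\le\ell_0$ and $c_{\mathcal D}<\min(c_1,c_2)$. Put also

$$
\gamma_1=\frac{1+\mathrm i\bar v}{\sin2\ell},\qquad\gamma_2=-\frac1{\sin\ell},
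$$

and fix $\eta>0$ with $\eta|\gamma_a|<1$ for $a\in[2]$.

Let $N$ be large. The nodes are pairs $(i,a)$ with $i\in\mathbb Z/N\mathbb Z$ and $a\in[2]$. Node $(i,a)$ has angle $\vartheta_i=2\pi i/N$. Let $B$ act on each ring as in (2.4), and define

$$
(Ax)_{ia}=\Big(1-\frac1N\Big)(Bx)_{ia}+\frac1N\big(hx_{ia}+gx_{i,3-a}\big),
$$

$$
W_{ia,ja'}=\frac1{2N}\Big(1-\eta\operatorname{Re}\big(\gamma_{a'}e^{\mathrm i(\vartheta_j-\vartheta_i)}\big)\Big).
$$

The matrix $A$ is irreducible. It is a convex combination of two symmetric stochastic matrices with spectra in $[\alpha,1]$, so $A\in\mathcal A_\alpha$. The matrix $W$ is positive and has unit row sums.

Let $w_{ia}=\log\big(z_{S,ia}/(1-z_{S,ia})\big)$ and $K=N\eta r_2y^*/(2\pi^2)$. Let $U$ be the set of states in $\operatorname{int}\Gamma$ such that, at every node,

$$
\begin{gathered}
y_{1,ia}<e^{-N^2},\qquad\big|y_{2,ia}-y^*\mathbf 1\{\cos\vartheta_i\ge\cos\ell_a^*\}\big|<\frac1N,\\
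z_{k,ia}>1-\frac1N,\qquad\big|w_{ia}-K(\cos\ell_a^*-\cos\vartheta_i)\big|<1 .
\end{gathered}
$$

This set is open and nonempty. Fix a solution starting in $U$. Since $z_{k,ia}$ increases, $\beta_kq_{z_{k,ia}}\in[b_k,b_k+\beta_k/N]$ at all times.

### 4.2. Motion of the windows

A prime on a function of time denotes the derivative in $\tau=2\pi t/N$. Let $\hat y=y_2+(r_1/r_2)y_1$, and put

$$
Y_a=\frac\pi{Ny^*}\sum_i\hat y_{ia},\qquad X_a=\frac\pi{Ny^*}\sum_i\hat y_{ia}e^{\mathrm i\vartheta_i}.
$$

Define a real function $\omega$ and a complex function $\zeta=\varrho e^{\mathrm i\phi}$ by

$$
\omega'=\eta^{-1}(Y_1+Y_2-3\ell),\qquad\zeta'=\gamma_1X_1+\gamma_2X_2,\qquad\omega(0)=0,\quad\zeta(0)=1 .\tag{4.2}
$$

The replicator equation for $z_S$ is exactly $w_{ia}'=K\big(\omega'-\operatorname{Re}(\zeta'e^{-\mathrm i\vartheta_i})\big)$. For $(\omega,\varrho)$ near $(0,1)$, define the half-widths $\ell_a\in(0,\pi)$ by $\cos\ell_a=(\omega+\cos\ell_a^*)/\varrho$. Integration gives

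$$
\big|w_{ia}-K\varrho\,\big(\cos\ell_a-\cos(\vartheta_i-\phi)\big)\big|<1 .\tag{4.3}
$$

The window on ring $a$ is the arc with center $\phi$ and half-width $\ell_a$. We measure how well virus 2 fills the windows by

$$
\operatorname{err}=\max_a\max\big(|Y_a-\ell_a|,\ |X_a-e^{\mathrm i\phi}\sin\ell_a|\big).
$$

When $\operatorname{err}=0$, the equations (4.2) become

$$
\omega'=\frac{\ell_1+\ell_2-3\ell}\eta,\qquad\varrho'=\frac{\sin\ell_1}{\sin2\ell}-\frac{\sin\ell_2}{\sin\ell},\qquad\phi'=\frac{\bar v\sin\ell_1}{\varrho\sin2\ell}.
$$

The first two equations form a planar system with equilibrium $(0,1)$, at which $\phi'=\bar v$. Its Jacobian there is

$$
\begin{bmatrix}\eta^{-1}&\eta^{-1}\\ \cot2\ell&-\cot\ell\end{bmatrix}
\begin{bmatrix}-\csc2\ell&\cot2\ell\\-\csc\ell&\cot\ell\end{bmatrix}.
$$

Both factors have negative determinant, because $0<2\ell<\pi/2$. The trace of the product is

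$$
-\eta^{-1}(\csc2\ell+\csc\ell)+\cot^22\ell-\cot^2\ell<0 .
$$

So the Jacobian is Hurwitz. Choose a small closed ellipse $\mathcal E$ around $(0,1)$, bounded by a level curve of a quadratic Lyapunov function, and then a small $\varepsilon_0>0$. These can be chosen independently of $N$ so that, whenever $(\omega,\varrho)\in\mathcal E$ and $\operatorname{err}\le\varepsilon_0$:

(a) if $(\omega,\varrho)\in\partial\mathcal E$, then $(\omega',\varrho')$ points strictly into $\mathcal E$;

(b) $\varrho\ge1/2$, $\ell_a\in[\ell/2,5\ell/2]$, and both $\phi'$ and $\phi'\pm\ell_a'$ lie in $[v_-,v_+]$.

Let $T^*$ be the supremum of the times up to which $(\omega,\varrho)\in\mathcal E$ and $\operatorname{err}\le\varepsilon_0$. At time zero $\operatorname{err}=O(1/N)$, so $T^*>0$ for large $N$. We will show that $T^*=\infty$.

Below, all times lie in $[0,T^*)$. The symbol $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the node, the time and the initial state in $U$.

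Measure distances along a ring in nodes. By (b), both ends of each window move at speeds in $[v_-,v_+]$ in the original time $t$. Since $K$ is proportional to $N$, (4.3) shows that $|w_{ia}|$ is at least of order $\sqrt N$ at distance at least $\sqrt N$ from both ends. At such nodes,

$$
q_{z_{S,ia}}=1-o(1)\ \text{inside the window},\qquad q_{z_{S,ia}}=q+o(1)\ \text{outside it}.\tag{4.4}
$$

### 4.3. Virus 1 is left behind

Let

$$
\bar y_{ia}(t)=\exp\Big(-\mu t+\frac N{2\pi}\Phi(\vartheta_i-\phi)\Big),\qquad\kappa=-\Phi'(\vartheta_i-\phi).
$$

Then

$$
\dot{\bar y}_{ia}=(\kappa\phi'-\mu)\,\bar y_{ia},\qquad(A\bar y)_{ia}=\big(J(\kappa)+o(1)\big)\bar y_{ia}.
$$

If $\vartheta_i$ is within $\ell_0$ of $\phi$, then $\kappa=\kappa_0$. Otherwise $q_{z_{S,ia}}=q+o(1)$, by (4.4) and because $\ell_a\le5\ell/2<\ell_0$. In both cases, (4.1) gives for large $N$

$$
\dot{\bar y}_{ia}\ge(b_1+\beta_1/N)\,q_{z_{S,ia}}(A\bar y)_{ia}-\delta_1\bar y_{ia}.
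$$

The vector $y_1$ satisfies the opposite inequality. Comparison for cooperative linear systems yields

$$
y_{1,ia}(t)\le e^{-N^2+CN-\mu t},\tag{4.5}
$$

where $C$ depends only on $\Phi$. In particular, $y_{1,ia}=o(1)$.

### 4.4. Virus 2 fills the windows

Since $A$ is stochastic, comparison with a constant gives

$$
y_{2,ia}\le y^*+o(1)\tag{4.6}
$$

at every node. Fix $\varepsilon\in(0,y^*/2)$ with $\pi\varepsilon/y^*\le\varepsilon_0/4$. The *core* of a window is the set of its nodes at distance at least $2\sqrt N$ from both ends.

**Claim 1.** *For large $N$, we have $y_{2,ia}\ge y^*-\varepsilon$ on the cores.*

Consider the cooperative system

$$
\dot u_j=b_2(1-\varepsilon_1-u_j)_+(Bu)_j-\delta_2u_j\quad(|j|\le L),\qquad u_j=0\quad(|j|>L).\tag{4.7}
$$

Let $L\to\infty$ and $\varepsilon_1\to0$, with initial data in $[0,1]$ that converge at each site. Then the solutions of (4.7) converge to the corresponding solution of (2.4), at each site and uniformly on bounded time intervals. This follows from the Arzelà–Ascoli theorem and uniqueness in $\ell^\infty$.

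Recall that $v_+<v_2$ and that the constant $y^*$ solves (2.4). By Lemma 2.1, we can choose $T$, and then $L>v_+T+1$ and $\varepsilon_1>0$, so that:

- the solution of (4.7) starting from $y^*/2$ at site $0$, and from zero elsewhere, has $u_j(T)\ge y^*-\varepsilon$ for $|j|\le v_+T+1$;
- the solution starting from $y^*-\varepsilon_1$ at all sites $|j|\le L$ has $u_0\ge y^*-\varepsilon$ on $[0,T]$.

These constants do not depend on $N$. Take a node that lies in a core at time $t$. For large $N$, all nodes of its ring within distance $L$ of it lie inside the window, at distance at least $\sqrt N$ from the ends, at all times within $T$ of $t$. By (4.4) and (4.5), $y_2$ is a supersolution of (4.7) on these nodes at these times.

The second property now proves the claim for $t\le T$. Moreover, every node in the core at time $t+T$ is within distance $v_+T+1$ of a node in the core at time $t$. Since $y^*-\varepsilon>y^*/2$, the first property carries the claim from $t$ to $t+T$. Claim 1 follows by induction.

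**Claim 2.** *At nodes at distance at least $2\sqrt N$ outside the window of their ring, $y_{2,ia}=o(1)$.*

Let $(i,a)$ be such a node at time $t$. Put $m=\lfloor N^{1/4}\rfloor$ and $t_0=\max(0,t-m)$. For $|j-i|\le m$ and times $t_1\in[t_0,t]$, the second case of (4.4) applies. Hence

$$
\dot y_{2,ja}\le qb_2(By_2)_{ja}-\delta_2y_{2,ja}+e_N,\qquad 0\le e_N=o(1).
$$

Since $qR_2<qR_1<1$, there are $\nu,\lambda>0$ with $qb_2J(\nu)+\lambda\le\delta_2$. Let $C_0=1$ if $t_0>0$, and $C_0=1/N$ if $t_0=0$. The function

$$
C_0e^{-\lambda(t_1-t_0)}+\frac{\cosh(\nu(j-i))}{\cosh(\nu m)}+\frac{e_N}\lambda
$$

is a supersolution. It dominates $y_{2,ja}$ when $t_1=t_0$ and when $|j-i|=m$. Its value at $j=i$, $t_1=t$ is $o(1)$, which proves Claim 2.

### 4.5. End of the proof

Combine (4.5), (4.6) and the two claims. Except at $O(\sqrt N)$ nodes, $\hat y$ is within $\varepsilon+o(1)$ of $y^*$ inside the windows and of zero outside them. At the exceptional nodes it is bounded. Comparing $Y_a$ and $X_a$ with their Riemann integrals gives, for large $N$,

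$$
\operatorname{err}\le\frac{\pi\varepsilon}{y^*}+o(1)\le\frac{\varepsilon_0}2\qquad\text{on }[0,T^*).
$$

Suppose that $T^*$ is finite. By continuity, $\operatorname{err}\le\varepsilon_0/2$ at $T^*$. By (a), the point $(\omega,\varrho)$ has not reached $\partial\mathcal E$. Both conditions defining $T^*$ then hold for a little longer, a contradiction.

So $T^*=\infty$. Inequality (4.5) gives the exponential decay of virus 1, and Claim 1 gives the persistence of virus 2. This proves Theorem 4.1. $\square$

**Remark 4.2 (Epidemiological interpretation).** Nothing is forced from outside in this construction. The response to virus 2 moves the region of normal contact faster than virus 1 can follow. The conclusion concerns small introductions of virus 1, and it uses an information network that differs from the contact network.

## 5. Positive semidefinite networks and the exact criterion

It remains to consider $\delta_1\ge\delta_2$. Then Assumption 3 gives $b_1>b_2$, and also $v_1>v_2$, because $v_k=\delta_kV(R_k,1)$. We treat this case for $\alpha\ge0$.

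The following lemma is an analogue, for the nonsymmetric matrices $D(t)A$, of the frequency monotonicity theorem of Liu, Lou and Song [14]. The same spectral condition gives convexity of the static effective reproduction number [5]. The integration over positive parts is modeled on Frenkel's formula for relative entropy [7].

**Lemma 5.1.** *Let $A\in\mathcal A_0$ have unit Perron vector $\varphi$, and let $D(t)=\operatorname{diag}(d_i(t))\ge0$ be continuous on $[0,T]$. Let $\dot u=bDAu$ with $u(0)=\varphi$, and put $Z(b)=\varphi^\top u(T)$. Then $b^{-1}\log Z(b)$ is nondecreasing for $b>0$.*

*Proof:* Let $a_i$ be the columns of $A^{1/2}$. Let $\mathcal K$ be the cone they generate, and let $\Pi$ be the nearest-point projection onto $\mathcal K$. Since $a_i\cdot a_j=A_{ij}\ge0$, any two vectors of $\mathcal K$ have nonnegative inner product. Also $a\cdot(v-\Pi v)\le0$ for $a\in\mathcal K$. Hence

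$$
a\cdot\Pi v\ge(a\cdot v)_+\qquad(a\in\mathcal K,\ v\in\mathbb R^n).\tag{5.1}
$$

The function $\frac12|\Pi v|^2$ is $C^1$, with gradient $\Pi v$.

Put $S=b\sum_id_ia_ia_i^\top$. The vector $x=A^{1/2}u$ solves $\dot x=Sx$ with $x(0)=\varphi\in\mathcal K$. Let $\dot p=-Sp$ with $p(T)=\varphi$. Both $x$ and $p$ stay in $\mathcal K$, and $x\cdot p\equiv Z$. With $f_i=a_i\cdot x\ge0$ and $g_i=a_i\cdot p\ge0$, variation of constants gives

$$
b\,\frac{dZ}{db}=b\int_0^T\sum_id_if_ig_i\,dt .
$$

For $\lambda>0$, let $Q=\frac12|x|^2-\frac12|\Pi(x-\lambda p)|^2$. By (5.1),

$$
\dot Q\le b\sum_id_i\big(f_i^2-(f_i-\lambda g_i)_+(f_i+\lambda g_i)\big)=b\sum_id_i\min(f_i^2,\lambda^2g_i^2).
$$

At time $T$, the quantity $|\Pi(x-\lambda\varphi)|$ is nonincreasing in $\lambda$ and is at most $|x-\lambda\varphi|$. Using this bound at $\min(\lambda,Z)$ gives $2Q(T)\ge Z^2-(Z-\lambda)_+^2$. At time $0$, (5.1) with $a=\varphi$ gives $2Q(0)\le1-(1-\lambda Z)_+^2$. Therefore

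$$
\tfrac12\big(Z^2-(Z-\lambda)_+^2-1+(1-\lambda Z)_+^2\big)\le b\int_0^T\sum_id_i\min(f_i^2,\lambda^2g_i^2)\,dt .
$$

Integrate against $\lambda^{-2}d\lambda$ on $(0,\infty)$. After an integration by parts, the left side is

$$
\int_0^\infty\big((Z-\lambda)_+-Z(1-\lambda Z)_+\big)\frac{d\lambda}\lambda=2Z\log Z .
$$

On the right, each minimum integrates to $2f_ig_i$. Thus $Z\log Z\le b\,dZ/db$, which is the assertion. $\square$

**Proposition 5.2.** *If $\alpha\ge0$, then Theorem 3.1 holds without the hypothesis $\delta_1<\delta_2$.*

*Proof:* Let $\delta_1\ge\delta_2$. Choose $b_2<\tilde b_2<\tilde b_1<b_1$ with $\tilde b_1/\delta_1>\tilde b_2/\delta_2$. After a shift of time, (3.2) holds for $t\ge0$ with $M=DA$ and with $\tilde b_k$ in place of $b_k$.

Each $y_k(0)$ lies between two positive multiples of $\varphi$. Comparison and the boundedness of $y_1$ give, for all $T\ge0$,

$$
\log Z(\tilde b_1)\le\delta_1T+C,\qquad\log\varphi^\top y_2(T)\le\log Z(\tilde b_2)-\delta_2T+C,
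$$

with $C$ independent of $T$. By Lemma 5.1, $\log Z(\tilde b_2)\le(\tilde b_2/\tilde b_1)(\delta_1T+C)$. Since $\tilde b_2\delta_1/\tilde b_1<\delta_2$, virus 2 decays exponentially. The argument for virus 1 is unchanged. $\square$

Fix $\beta_k$, $\delta_k$ and $q$. We say that virus 1 *always excludes* virus 2 on $\mathcal A_\alpha$ if $y_2\to0$ for all payoffs and networks satisfying Assumptions 1 and 2, and for all initial states in $\operatorname{int}\Gamma$. Theorems 3.1 and 4.1, with Proposition 5.2, give the following criterion.

**Corollary 5.3.** *Let $R_1>R_2>1$, $qR_1<1$ and $v_1\ne v_2$. Suppose that $\delta_1<\delta_2$ or that $\alpha\ge0$. Then virus 1 always excludes virus 2 on $\mathcal A_\alpha$ if and only if $v_1>v_2$.*

**Remark 5.4 (The remaining case).** For $\alpha=-1$ and $\delta_1>\delta_2$, the condition $v_1>v_2$ does not give exclusion under every behavior. Take $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and let the two communities take turns distancing for one time unit each. As $q\to0$ with $b_k$ fixed, the growth rate of virus $k$ at the disease-free state tends to $\operatorname{arsinh}(b_k/2)-\delta_k$. If

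$$
\frac{2\sinh\delta_2}{\delta_2}<R_2<R_1<\frac{2\sinh\delta_1}{\delta_1},
$$

then for small $q$ this prescribed schedule eradicates virus 1 but not virus 2.

## 6. An example

Take $\alpha=-1$ and $q<1/3$. Let $R_1=3$, $\delta_1=1$ and $R_2=2$. Formula (2.3) gives

$$
v_1=\min_{\kappa>0}\frac{3\cosh\kappa-1}\kappa\approx3.628,\qquad v_2=\delta_2\min_{\kappa>0}\frac{2\cosh\kappa-1}\kappa\approx2.073\,\delta_2 .
$$

The speeds agree at $\delta_2=\delta^*\approx1.75$. For $1<\delta_2<\delta^*$, virus 2 dies out on every connected undirected network. For $\delta_2>\delta^*$, there are networks and payoffs for which it keeps a rare virus 1 out.

The initial growth rates $b_k-\delta_k$ are $2$ and $\delta_2$. So for $\delta^*<\delta_2<2$, the winner in Theorem 4.1 has both the smaller reproduction number and the smaller growth rate.

## 7. Conclusion

For the networked version of the model of [4], we found the sharp condition under which a virus always excludes a weaker, faster-healing competitor on undirected networks, provided that full distancing can control it. The condition compares front speeds on a chain. On one side of the threshold, exclusion holds under any susceptible behavior. On the other, the replicator dynamics themselves can reverse the outcome.

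Several cases are not settled here. We do not know the sharp threshold when $qR_1\ge1$, or when information is purely local ($W=I$), although Theorem 3.1 still gives a sufficient condition in both. We have also left open the case $\alpha<0$ with $\delta_1\ge\delta_2$, and the tie $v_1=v_2$.

## References

[1] S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, *Biol. Cybern.* 27 (1977).

[2] H. Berestycki, O. Diekmann, C. J. Nagelkerke and P. A. Zegeling, Can a species keep pace with a shifting climate?, *Bull. Math. Biol.* 71 (2009).

[3] H. J. Bremermann and H. R. Thieme, A competitive exclusion principle for pathogen virulence, *J. Math. Biol.* 27 (1989).

[4] B. Catalano, K. Paarporn and S. Gracy, Analysis of a competitive bivirus SIS epidemic model with game theoretic social distancing, arXiv:2605.04340 (2026).

[5] J.-F. Delmas, D. Dronnier and P.-A. Zitt, Effective reproduction number: convexity, invariance and cordons sanitaires, arXiv:2110.12693 (2021).

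[6] P. Delsarte, An algebraic approach to the association schemes of coding theory, *Philips Res. Rep. Suppl.* 10 (1973).

[7] P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, *Quantum* 7 (2023).

[8] S. Gracy, M. Ye and B. D. O. Anderson, On a class of decentralized feedback controllers for the networked bivirus SIS model, arXiv:2609.36799 (2026).

[9] J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math.* 12 (1961).

[10] X. Liang and X.-Q. Zhao, Asymptotic speeds of spread and traveling waves for monotone semiflows with applications, *Comm. Pure Appl. Math.* 60 (2007).

[11] S. Lion and S. Gandon, Evolution of class-structured populations in periodic environments, *Evolution* 76 (2022).

[12] S. Lion and J. A. J. Metz, Beyond $R_0$ maximisation: on pathogen evolution and environmental dimensions, *Trends Ecol. Evol.* 33 (2018).

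[13] J. Liu, P. E. Paré, A. Nedić, C. Y. Tang, C. L. Beck and T. Başar, Analysis and control of a continuous-time bi-virus model, *IEEE Trans. Automat. Control* 64 (2019).

[14] S. Liu, Y. Lou and P. Song, A new monotonicity for principal eigenvalues with applications to time-periodic patch models, *SIAM J. Appl. Math.* 82 (2022).

[15] C. Poletto, S. Meloni, V. Colizza, Y. Moreno and A. Vespignani, Host mobility drives pathogen competition in spatially structured populations, *PLoS Comput. Biol.* 9 (2013).

[16] A. B. Potapov and M. A. Lewis, Climate and competition: the effect of moving range boundaries on habitat invasibility, *Bull. Math. Biol.* 66 (2004).

[17] B. A. Prakash, A. Beutel, R. Rosenfeld and C. Faloutsos, Winner takes all: competing viruses or ideas on fair-play networks, *Proc. WWW* (2012).

[18] H. F. Weinberger, Long-time behavior of a class of biological models, *SIAM J. Math. Anal.* 13 (1982).

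[19] K. Zhang, Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory, *J. Neurosci.* 16 (1996).
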